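# BALANCED KERNEL WEIGHTS FOR INDEPENDENT COMPONENT ANALYSIS AT A FIXED BANDWIDTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard nonparametric criterion for Independent Component Analysis (ICA) adds up marginal entropies, each obtained by evaluating a kernel density estimate at its own sample. We ask whether the kernel and a fixed bandwidth can be chosen so that this criterion is a contrast, that is, so that independent sources always optimise it. The answer is no, for every bandwidth and every continuous, even, nonnegative kernel that is positive at zero and vanishes at infinity.

The defect disappears when the kernels are reweighted to make the kernel matrix doubly stochastic. Take the Gaussian kernel, any bandwidth, and sources of finite variance with at most one Gaussian. Then the balanced criterion is minimised exactly at the correct demixing matrices and grows at least quadratically away from them. Its minimiser is strongly consistent, and $\sqrt n$-consistent for bounded sources. No other integrable kernel with a Gaussian lower bound gives a contrast in this way. An inequality of Cramér–Rao type shows that the diagonal approximation of the Hessian is positive definite everywhere, for every whitened sample. On exactly independent samples, Jacobi-type and approximate Newton-like methods therefore converge locally quadratically with no nondegeneracy assumption.

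## 1. INTRODUCTION

Independent Component Analysis (ICA) separates linearly mixed signals by optimising a measure of their dependence. After whitening, mutual information reduces to a sum of marginal entropies [5]. Boscolo, Pan and Roychowdhury [3] estimate each entropy by averaging the negative logarithm of a Kernel Density Estimate (KDE) over the sample. Shen, Kleinsteuber and Hüper [18] give two geometric methods for the resulting criterion and run them at bandwidth one. Their convergence theory assumes that the correct demixing matrix is a nondegenerate global optimum, which they point out has not been proved.

Other nonparametric criteria rest on kernel correlations [2], characteristic functions [4, 8], log-concave likelihoods [17] or Wasserstein distances [10]. Some are contrasts at any fixed smoothing level. So is the exact entropy of a Gaussian KDE, since it is the entropy of a noisy signal, but it is an integral over the line and not a sum over the sample. On the negative side, Rényi entropies can fail to give contrasts [15].

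In this work we ask what must change in the criterion of [3, 18] for the assumptions of [18] to hold for all sources at a fixed bandwidth. Changing the kernel or the bandwidth never suffices (Theorem 1). Changing the weights of the kernels does suffice for the Gaussian kernel (Theorems 2 and 5). Among integrable kernels with a Gaussian lower bound, it suffices for no other (Theorem 3).

The reweighted entropy estimate is the entropic cost of transporting a law to itself, studied by Feydy et al. [9] and used for score estimation in [12]. Its embedding in a Hilbert sphere is developed, for compact spaces, in [9, 11]. For the Gaussian kernel it also equals the Augustin information of order $1/2$ of a Gaussian channel. In that language Lemma 2(b) below, and plain subadditivity over marginals, are known [1, 13]. To our knowledge Theorems 1, 3 and 5, the explicit lower bound of Theorem 2, and the consequences for ICA are new.

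Section 2 defines the two criteria and studies their global optima. Section 3 treats the Hessian of the balanced criterion and the two geometric methods. Section 4 gives a numerical example.

## 2. THE KDE BASED LINEAR ICA PROBLEM AT A FIXED BANDWIDTH

### 2.1 Linear ICA Model and Two KDE Based Criteria

All laws below have finite second moments. We observe $z=As$, where $A$ is invertible and $s\in\mathbb R^m$ has independent *standardised* components, of mean zero and variance one. Whitening turns $z$ into an orthogonal transform $w$ of $s$, and the recovered signals are $X^\top w$ with $X\in SO(m)$.

Our criteria do not change when a column of $X$ changes sign. We may therefore take $w=s$ and let $X$ range over all orthogonal matrices. The *correct* demixing matrices then form the set $\mathcal S$ of signed permutation matrices. For a law $p$ on $\mathbb R^m$, let $p_k$ be its marginals, $\hat p$ its characteristic function, and $p_X$ its image under $X^\top$. A sample is identified with its empirical law. It is *ideal* if that law is a product law.

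A *kernel* is a continuous even function $\phi\ge0$ with $\phi(0)=1$ that vanishes at infinity. Fix a bandwidth $h>0$ and put $K=\phi(\cdot/h)$. With $p$ the law of $w$, a functional $L$ of laws on the line gives the criterion
$$F_L(X)=\sum_{k=1}^m L(p_{X,k}).$$
We call $L$ a *contrast* if the correct matrices minimise $F_L$ for all independent standardised sources. The KDE entropy with equal weights is
$$C(p)=-\int\log(K*p)\,dp. \tag{1}$$
The function studied in [18] is $-F_C-m\log h$.

Now give the kernels positive weights with product one, and maximise over the weights. For a sample $y_1,\dots,y_n$ this yields the *balanced* entropy
$$B=\max_{\alpha_1\cdots\alpha_n=1}\ -\frac1n\sum_i\log\Big(\frac1n\sum_j\alpha_jK(y_i-y_j)\Big). \tag{2}$$
Whenever $B$ is used, we assume $K(x)\ge ae^{-b|x|^2}$ for some $a,b>0$. Formula (2) is the usual semi-dual form of the following definition, which applies to any law on $\mathbb R^d$:
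$$B(p)=\min_\pi\Big\{-\int\log K(x-y)\,d\pi+\mathrm{KL}(\pi\,\|\,p\otimes p)\Big\}. \tag{3}$$
Here $\pi$ runs over the couplings of $p$ with itself.

We use a standard result [6, 16], in the form of [14, Theorem 4.2]. The minimiser in (3) exists, and it is the only coupling whose density with respect to $p\otimes p$ has the form $e^{u(x)+v(y)}K(x-y)$. Moreover $u,v\in L^1(p)$. By symmetry we can take $u=v=-\log G$, where $G=G_p$ satisfies
$$d\pi=\frac{K(x-y)}{G(x)G(y)}\,dp(x)\,dp(y),\qquad G=K*(p/G),\qquad B(p)=-2\int\log G\,dp. \tag{4}$$
The middle formula defines $G$ at every point. For a sample, the optimal weights in (2) are proportional to $1/G(y_j)$, and the matrix with entries $K(y_i-y_j)/(nG(y_i)G(y_j))$ is doubly stochastic.

The Donsker–Varadhan inequality applied to (3) gives, for every law $q$ and $u\in L^1(q)$,
$$B(q)\ge2\int u\,dq-\log\iint e^{u(x)+u(y)}K(x-y)\,dq(x)\,dq(y). \tag{5}$$

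### 2.2 Analysis of the Criterion with Equal Weights

Write $L(s_1)$ for $L$ of the law of $s_1$. A contrast must satisfy
$$L\Big(\frac{s_1+s_2}{\sqrt2}\Big)+L\Big(\frac{s_1-s_2}{\sqrt2}\Big)\ge L(s_1)+L(s_2). \tag{6}$$
Equality holds for Gaussian sources, and this restricts the first variation of $L$.

**Lemma 1** *Let $\gamma=N(0,\sigma^2)$ with $\sigma>0$, and let $D\in L^2(\gamma)$. Suppose that*
$$L((1+\varepsilon g)\gamma)=L(\gamma)+\varepsilon\int Dg\,d\gamma+o(\varepsilon)$$
*for every bounded $g$ with $\int g\,d\gamma=0$. Suppose also that (6) holds for all independent centred sources of variance $\sigma^2$, or that its reverse does. Then $D$ is a polynomial of degree at most two.*

*Proof.* Let $g$ be bounded and orthogonal to $1,x,x^2$. Take $s_1\sim(1+\varepsilon g)\gamma$ and $s_2\sim\gamma$. Both mixtures in (6) have law $(1+\varepsilon Ug)\gamma$, where $Ug(y)=\int g((y+x)/\sqrt2)\,d\gamma(x)$. Since $\varepsilon$ can have either sign, $\int D\,(2Ug-g)\,d\gamma=0$.

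The operator $U$ is self-adjoint, so $2UD-D$ is a combination of $1,x,x^2$. But $2U-I$ multiplies the $j$-th Hermite polynomial by $2^{1-j/2}-1$, which is nonzero for $j\ge3$. □

**Theorem 1** *For every kernel and every $h>0$ there is an ideal finite sample of two standardised sources for which rotation by $\pi/4$ strictly decreases $F_C$. There is another for which it strictly increases $F_C$. Thus neither $C$ nor $-C$ is a contrast.*

*Proof.* Suppose that (6), or its reverse, holds for $C$ on all such samples. Choose $\ell>0$ with $K\ge1/2$ on $[-\ell,\ell]$.

*Step 1: the inequality extends to all centred sources of variance at most one.* We first show that $C$ is weakly continuous on this class. If $p_N\to p$ weakly, then $K*p_N\to K*p$ uniformly, and $K*p>0$ on the support of $p$. With $I_j=[j\ell,(j+1)\ell)$,
$$\int(K*p_N)^{-1/3}dp_N\le2^{1/3}\sum_jp_N(I_j)^{2/3}.$$
The right side is bounded in $N$ by Chebyshev's inequality. Since $K$ is bounded too, the integrands in (1) are uniformly integrable, and $C(p_N)\to C(p)$.

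Given $p$ in the class, list its conditional means on $N$ quantile cells of equal mass. Append two points $\pm a_N$, chosen to make the variance of the list equal to one. The uniform laws on these lists converge weakly to $p$, and the product of two lists is an ideal sample. This proves the claim.

*Step 2: the first variation.* For $0<\sigma\le1$ let $\gamma_\sigma$ be the density of $N(0,\sigma^2)$. Put $q_\sigma=K*\gamma_\sigma$ and $r_\sigma=\gamma_\sigma/q_\sigma$. For $|x|\ge\ell/2$,
$$\frac1{r_\sigma(x)}=\int K(y)e^{(xy-y^2/2)/\sigma^2}dy\ge\frac\ell8\,e^{\ell|x|/(8\sigma^2)}. \tag{7}$$
To see this, keep only those $y$ of the sign of $x$ with $\ell/4\le|y|\le\ell/2$. So $r_\sigma$ is integrable, and its mass outside $[-\ell/2,\ell/2]$ is $o(\sigma^2)$ as $\sigma\to0$.

For bounded $g$, the ratio $K*(g\gamma_\sigma)/q_\sigma$ is bounded. Differentiating (1) therefore shows that the first variation of $C$ at $\gamma_\sigma$ is $-R_\sigma$, where
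$$R_\sigma=\log q_\sigma+K*r_\sigma .$$
This function is continuous, even and $O(1+x^2)$. By Step 1 and Lemma 1, $R_\sigma(x)=a_\sigma-b_\sigma x^2$.

*Step 3: the limit $\sigma\to0$.* We have $q_\sigma\to K$ uniformly, and $K*r_\sigma\to K$ by (7). Evaluating at $0$ and $\ell$ shows that $a_\sigma$ and $b_\sigma$ converge. Hence $K>0$ everywhere and
$$\log K+K=1-bx^2, \tag{8}$$
with $b>0$ because $K$ vanishes at infinity. It follows that $K$ is smooth, that $K$ and its derivatives decay at a Gaussian rate, and that
$$K''=-\frac{2bK}{1+K}+\frac{4b^2x^2K}{(1+K)^3},\qquad K''(0)=-b.$$

Let $Z$ be standard normal. Taylor expansion and (7) give
$$q_\sigma=K+\tfrac12\sigma^2K''+O(\sigma^4),$$
$$K*r_\sigma=\mathbb E\,\frac{K(\cdot-\sigma Z)}{q_\sigma(\sigma Z)}=K+\sigma^2\big(\tfrac12K''+bK\big)+o(\sigma^2).$$
Therefore the quadratic polynomials $(R_\sigma-1+bx^2)/\sigma^2$ converge pointwise to
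$$\frac{(1+K)K''}{2K}+bK=\frac{2b^2x^2}{(1+K)^2}-b+bK.$$
The limit must be a polynomial. Its difference from $2b^2x^2-b$ tends to zero at infinity, but equals $b$ at the origin. This is a contradiction. □

### 2.3 Analysis of the Criterion with Balanced Weights

From now on, except in Theorem 3, $K(x)=\exp(-|x|^2/2h^2)$ on $\mathbb R^d$. Let $\mathcal H$ be its complex reproducing kernel Hilbert space, with inner product linear in the first argument. Put $k_y=K(\cdot-y)$ and $e_\xi(x)=e^{i\xi^\top x}$. For $d=1$, let $t$ denote the identity function.

The inner product of $\mathcal H$ is the $L^2$ product of Fourier transforms, with weight proportional to $e^{h^2|\omega|^2/2}$. A Gaussian integral gives
$$\langle e_\xi k_y,e_\eta k_z\rangle=e^{h^2\xi^\top\eta+i\xi^\top z-i\eta^\top y}K(y-z). \tag{9}$$
For $d=1$, differentiation in $\eta$ and $\xi$ yields
$$\langle e_\xi k_y,tk_z\rangle=(y+ih^2\xi)e^{i\xi z}K(y-z),\qquad\langle tk_y,tk_z\rangle=(h^2+yz)K(y-z). \tag{10}$$

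**Lemma 2** *Let $p$ be a law on $\mathbb R^d$, let $G=G_p$, and let $(Y,Y')$ have the law $\pi$ in (4).*

*(a) There is a linear contraction $T=T_p:L^2(p)\to\mathcal H$ with $T1=G$ and $\|G\|=1$, such that for all $\psi,\chi\in L^2(p)$ and $\Lambda\in\mathcal H$,*
$$\langle T\psi,T\chi\rangle=\mathbb E[\psi(Y)\bar\chi(Y')],\qquad\langle\Lambda,T\psi\rangle=\int\frac{\Lambda\bar\psi}{G}\,dp.$$

*(b) For every law $q$, we have $-2\int\log G_q\,dp\ge B(p)+\|G_q-G_p\|^2$.*

*(c) We have $e_\xi G\in\mathcal H$ and $\|e_\xi G\|\le e^{h^2|\xi|^2/2}$. If $d=1$, then $tG\in\mathcal H$ and*
$$\|tG\|^2=h^2+\mathbb E[YY'],\qquad\langle e_\xi G,tG\rangle=\mathbb E[(Y'+ih^2\xi)e^{i\xi Y}].$$

*Proof.* (a) Let $A_N=\{y:|y|\le N,\ G(y)\ge1/N\}$. For $\psi$ supported in some $A_N$, define
$$T\psi=\int\frac{\psi(y)\,k_y}{G(y)}\,dp(y).$$
Both formulas follow from the reproducing property. The first gives $\|T\psi\|\le\|\psi\|_{L^2(p)}$. The second then gives $\Lambda/G\in L^2(p)$, so $T$ and both formulas extend by density. Taking $\Lambda=k_x$ and $\psi=1$ gives $T1=G$. The first formula gives $\|G\|=1$.

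(b) By Jensen's inequality and (a),
$$\int\log(G_q/G_p)\,dp\le\log\langle G_q,G_p\rangle\le\langle G_q,G_p\rangle-1=-\tfrac12\|G_q-G_p\|^2 .$$

(c) For $\psi$ supported in $A_N$, (9) and (10) give
$$\|e_\xi T\psi\|=e^{h^2|\xi|^2/2}\|T(e_{-\xi}\psi)\|,\qquad\|tT\psi\|^2=h^2\|T\psi\|^2+\|T(t\psi)\|^2.$$
So $e_\xi T1_{A_N}$ and $tT1_{A_N}$ are Cauchy sequences in $\mathcal H$. Their pointwise limits are $e_\xi G$ and $tG$. The assertions follow by passing to the limit in these identities and in the integrated first identity of (10). □

For a law $q$ on $\mathbb R^m$ and a function $\psi$ on $\mathbb R^m$, define
$$\delta(q)=\sum_kB(q_k)-B(q),\qquad\Psi(q)(\xi)=\hat q(\xi)-\prod_k\hat q_k(\xi_k),$$
$$\|\psi\|_*=\sup_\xi\frac{|\psi(\xi)|}{1+e^{h^2|\xi|^2/2}}.$$
The next result says that $\delta$ measures dependence. Its constants do not depend on the dimension or on the law.

**Theorem 2** *For every $h>0$ and all laws $p,q$ on $\mathbb R^m$ with finite second moments,*
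$$\|\hat p-\hat q\|_*\le\|G_p-G_q\|\qquad\text{and}\qquad\delta(q)\ge\|\Psi(q)\|_*^2. \tag{11}$$
*In particular $\delta(q)\ge0$, with equality exactly when $q$ is a product law.*

*Proof.* By Lemma 2(a),
$$\hat p(\xi)=\langle e_\xi G_p,G_p\rangle,\qquad\hat q(\xi)=\langle G_q,T_qe_{-\xi}\rangle,\qquad\langle e_\xi G_p,G_q\rangle=\langle G_p,T_qe_{-\xi}\rangle.$$
Hence
$$\hat p(\xi)-\hat q(\xi)=\langle e_\xi G_p,G_p-G_q\rangle+\langle G_p-G_q,T_qe_{-\xi}\rangle.$$
Parts (a) and (c) of Lemma 2 now give the first inequality.

Let $\bar q=q_1\otimes\dots\otimes q_m$. The product of the optimal couplings of the $q_k$ has the form (4), so $G_{\bar q}(x)=\prod_kG_{q_k}(x_k)$. Thus $\delta(\bar q)=0$ and $-2\int\log G_{\bar q}\,dq=\sum_kB(q_k)$. Lemma 2(b) gives $\delta(q)\ge\|G_{\bar q}-G_q\|^2$, and the first inequality completes the proof. □

**Corollary 1** *With the Gaussian kernel, $B$ is a contrast for every $h>0$. If at most one of the independent standardised sources is Gaussian, there is $\lambda>0$, depending on the sources and on $h$, such that for all orthogonal $X$,*
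$$F_B(X)-F_B(I)\ge\|\Psi(p_X)\|_*^2\ge\lambda^2\operatorname{dist}(X,\mathcal S)^2. \tag{12}$$

*Proof.* By (3), $B$ is invariant under orthogonal maps. So $F_B(X)-F_B(I)=\delta(p_X)$, and Theorem 2 gives the first inequality.

If at most one source is Gaussian, $X^\top s$ has independent components only for $X\in\mathcal S$ [5, Theorem 11]. So the continuous function $X\mapsto\|\Psi(p_X)\|_*$ vanishes only on $\mathcal S$. By compactness and symmetry it suffices to prove the second inequality near $I$.

Let $\Omega=(\omega_{kl})$ be skew-symmetric. We have $\hat p_X(\xi)=\hat p(X\xi)$. The marginal factors do not change to first order, because the sources are centred. Therefore, uniformly in $\xi$,
$$\Psi(p_{e^\Omega})(\xi)=\nabla\hat p(\xi)^\top\Omega\xi+O\big((1+|\xi|^2)\|\Omega\|^2\big).$$
It remains to show that the linear term is injective in $\Omega$. If $\xi_k=u$, $\xi_l=v$ and the other entries of $\xi$ vanish, this term equals
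$$\omega_{kl}\big(v\,\hat p_k'(u)\hat p_l(v)-u\,\hat p_k(u)\hat p_l'(v)\big).$$
Suppose that it vanishes identically and $\omega_{kl}\ne0$. Dividing by $v$ and letting $v\to0$ gives $\hat p_k'(u)+u\hat p_k(u)=0$. So $s_k$ is Gaussian, and likewise $s_l$, which is excluded. □

Balancing does not help other kernels.

**Theorem 3** *Let $\phi$ be an integrable kernel that is bounded below by a Gaussian function, and let $h>0$. Then $B$ is a contrast if and only if $\phi$ is Gaussian.*

*Proof.* Corollary 1 gives one direction. For the other, apply (4) to $\gamma=N(0,1)$, and put $u=-\log G$ and $\beta=\gamma/G$. For each unit interval $I$,
$$\beta(I)^2\min_{[-1,1]}K\le\pi(I\times I)\le\gamma(I).$$
So $\beta$ is finite, and $G=K*\beta$ is bounded, continuous and integrable. The lower bound on $K$ gives $|u|=O(1+x^2)$.

We claim that $2u$ is the first variation of $B$ at $\gamma$. Let $p_\varepsilon=(1+\varepsilon g)\gamma$ as in Lemma 1, with $g\ne0$. Then (5) gives $B(p_\varepsilon)\ge2\int u\,dp_\varepsilon-O(\varepsilon^2)$.

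For the reverse bound put $\tau=|\varepsilon|\,\|g\|_\infty$ and $\nu=(1+\varepsilon g/\tau)\gamma$. Note that $\nu$ depends on $\varepsilon$ only through its sign. The measure $\pi_\varepsilon=(1-\tau)\pi+\tau\,\nu\otimes\nu$ couples $p_\varepsilon$ with itself. Inserting it in (3) gives
$$B(p_\varepsilon)\le2\int u\,dp_\varepsilon+\mathrm{KL}(\pi_\varepsilon\|\pi)-2\,\mathrm{KL}(p_\varepsilon\|\gamma).$$
Since $\mathrm{KL}(\nu\otimes\nu\|\pi)<\infty$, convexity of $x\log x-x+1$ and dominated convergence give $\mathrm{KL}(\pi_\varepsilon\|\pi)=o(\tau)$. This proves the claim.

If $B$ is a contrast, Lemma 1 shows that $u$ is quadratic. Being integrable, both $G$ and $\beta$ are then Gaussian. Taking Fourier transforms in $G=K*\beta$ shows that $K$ is Gaussian. □

### 2.4 Consistency

We need one more estimate. Let $p,q$ be compactly supported, and put
$$\Phi(y)=k_y/G_p(y),\qquad\eta=\Big\|\int\Phi\,d(q-p)\Big\|.$$
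We have $\int\Phi\,dp=G_p$ and $\langle\int\Phi\,dq,G_p\rangle=1$. Hence $\|\int\Phi\,dq\|^2=1+\eta^2$. Now Lemma 2(b), and (5) with $u=-\log G_p$, give
$$\|G_q-G_p\|^2\le-2\int\log G_p\,dq-B(q)\le\eta^2. \tag{13}$$

**Theorem 4** *Fix $h>0$. Let the sources be independent and standardised, with at most one Gaussian. Centre $n$ i.i.d. observations and whiten them with a matrix $V_n$ computed from their sample covariance. Let $X_n$ be a global minimiser of $F_B$ for the whitened sample. Then*
$$\operatorname{dist}(X_n^\top V_nA,\mathcal S)\to0\quad\text{almost surely.}$$
*If the sources are bounded, this distance is $O_P(n^{-1/2})$.*

*Proof.* Let $\bar s$ and $\Sigma_n$ be the sample mean and covariance of the sources. Let $q$ be the empirical law of the vectors $\Sigma_n^{-1/2}(s^{(i)}-\bar s)$. We have $V_nA=O_n\Sigma_n^{-1/2}$ with $O_n$ orthogonal. The matrix $\tilde X=O_n^\top X_n$ minimises $\delta(q_X)$, so $\delta(q_{\tilde X})\le\delta(q)$. Also
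$$\|\Psi(p_X)-\Psi(q_X)\|_*\le(m+1)\|\hat p-\hat q\|_*$$
for every orthogonal $X$. By (11) and (12),
$$\lambda\operatorname{dist}(\tilde X,\mathcal S)\le\sqrt{\delta(q)}+(m+1)\|\hat p-\hat q\|_*. \tag{14}$$

Almost surely $\Sigma_n\to I$, and the Wasserstein distance $W_2(q,p)$ tends to zero. Hence $\|\hat p-\hat q\|_*\to0$.

Next, $|\sqrt{B(p)}-\sqrt{B(q)}|\le\sqrt2\,W_2(p,q)/h$ in every dimension. To see this, follow [7] and transport both coordinates of a coupling from one law to the other, independently and optimally. The relative entropy in (3) does not increase, and the $L^2$ distance between the coordinates grows by at most $2W_2(p,q)$. Thus $\delta(q)\to\delta(p)=0$, and (14) proves the first assertion.

For bounded sources, Lemma 2(b) applied to each marginal gives $\sum_kB(q_k)\le-2\int\log G_p\,dq$. By (11) and (13), the right side of (14) is then at most $(m+2)\eta$. The map $\Phi$ is Lipschitz on bounded sets, and $\bar s$ and $\Sigma_n-I$ are $O_P(n^{-1/2})$. The mean of the bounded i.i.d. vectors $\Phi(s^{(i)})\in\mathcal H$ has variance $O(1/n)$. Hence $\eta=O_P(n^{-1/2})$. □

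## 3. GEOMETRIC METHODS FOR THE BALANCED CONTRAST

### 3.1 Gradient and Hessian

For a standardised law $p$ on the line, let $(Y,Y')$ be its optimal coupling and put $P\psi(y)=\mathbb E[\psi(Y')\mid Y=y]$. For a sample, $P$ is the doubly stochastic kernel matrix. Define
$$c=\mathbb E[YY'],\qquad\kappa(p)=h^{-4}\big(h^2c+\|Pt\|_{L^2(p)}^2-1\big). \tag{15}$$
We shall see that $\kappa$ is the curvature contributed by a source. For Shannon entropy the curvature is nonnegative by the Cramér–Rao inequality. The next theorem plays that role at a fixed bandwidth, and it needs no density.

**Theorem 5** *Let $h>0$, and let $\rho\in(0,1)$ solve $\rho^2+h^2\rho=1$. For every standardised law $p$ and every $\xi\in\mathbb R$,*
$$\kappa(p)\ \ge\ \frac{\rho\,|\hat p'(\xi)+\xi\hat p(\xi)|^2}{\big(\rho+e^{h^2\xi^2/2}\big)^2}. \tag{16}$$
*Thus $\kappa(p)\ge0$, with equality exactly when $p$ is Gaussian.*

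*Proof.* Put $R=Tt-\rho\,tG$. By Lemma 2,
$$\|Tt\|^2=c,\qquad\langle tG,Tt\rangle=1,\qquad\|tG\|^2=h^2+c.$$
Therefore
$$\|R\|^2=c-2\rho+\rho^2(h^2+c)=(1+\rho^2)(c-\rho),$$
and in particular $c\ge\rho$. Cauchy–Schwarz gives $\|Pt\|_{L^2(p)}\ge c$. Hence
$$h^4\kappa\ge c^2+h^2c-1=(c-\rho)(c+\rho^{-1})\ge\|R\|^2/\rho.$$

To bound $\|R\|$ from below, put $a=\mathbb E[Ye^{i\xi Y}]=-i\hat p'(\xi)$ and $b=\mathbb E[Y'e^{i\xi Y}]$. Lemma 2 gives
$$\langle e_\xi G,R\rangle=a-\rho b-i\rho h^2\xi\hat p(\xi),\qquad\langle Te_\xi,R\rangle=b-\rho a.$$
We eliminate $b$ and use $1-\rho^2=\rho h^2$:
$$\langle e_\xi G+\rho Te_\xi,R\rangle=-i\rho h^2\big(\hat p'(\xi)+\xi\hat p(\xi)\big).$$
The vector $e_\xi G+\rho Te_\xi$ has norm at most $e^{h^2\xi^2/2}+\rho$. This proves (16).

If $\kappa=0$, then $\hat p'+\xi\hat p=0$ identically, so $p$ is Gaussian. Conversely, for Gaussian $p$ the normal coupling with correlation $\rho$ has the form (4). Then $Pt=\rho t$ and $\kappa=0$. □

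Now let $w$ be bounded, centred and white, with law $\mu$. This covers every whitened sample. For $x\in\mathbb R^m$, the function $u(w)=-\log G(x^\top w)$ associated with the law of $x^\top w$ solves
$$u(w)+\log\int K\big(x^\top(w-w')\big)e^{u(w')}\,d\mu(w')=0.$$
It is the only continuous solution on the support of $\mu$, since any solution gives a coupling of the form (4).

The derivative of the left side in $u$ is the identity plus a compact Markov operator. That operator has a positive semidefinite kernel, so the derivative is invertible. By the implicit function theorem $u$ is smooth in $x$, and hence so are $B=2\int u\,d\mu$ and $\kappa$.

Differentiating the equation in $x$ and integrating against $\mu$ gives
$$\nabla_xB=h^{-2}\,\mathbb E[(w-w')(w-w')^\top]\,x,$$
where $(w,w')$ has the coupling determined by $u$. Let $y=X^\top w$, let $P^{(k)}$ be the operator $P$ of $y_k$, and put $v_{kl}=\mathbb E[y_l\,(P^{(k)}t)(y_k)]$. Since $y$ is white,
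$$\mathrm DF_B(X)(X\Omega)=\frac2{h^2}\sum_{k<l}\omega_{kl}\,(v_{kl}-v_{lk}). \tag{17}$$

**Proposition 1** *For bounded, independent, standardised sources with laws $p_k$,*
$$F_B(e^\Omega)=F_B(I)+\sum_{k<l}\omega_{kl}^2\big(\kappa(p_k)+\kappa(p_l)\big)+O(\|\Omega\|^3). \tag{18}$$
*The Hessian at every correct demixing matrix is therefore diagonal and positive definite.*

*Proof.* The $k$-th recovered signal is $\sqrt{1-\theta^2}\,s_k+\theta N$. Here $\theta^2=\sum_l\omega_{lk}^2+O(\|\Omega\|^3)$, and $N$ is standardised, uniformly bounded and independent of $s_k$. Let $q$ be the law of this signal. For every smooth function $\Gamma$, scalar or $\mathcal H$-valued,
$$\int\Gamma\,d(q-p_k)=\tfrac12\theta^2\int(\Gamma''-t\Gamma')\,dp_k+O(\theta^3).$$
Taking $\Gamma=\Phi$ shows that $\eta=O(\theta^2)$ in (13). Taking $\Gamma=u=-\log G_{p_k}$ then gives
$$B(q)=B(p_k)+\theta^2\int(u''-tu')\,dp_k+O(\theta^3).$$
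By (4),
$$u'=h^{-2}(t-Pt),\qquad u''=h^{-2}-h^{-4}\big(P(t^2)-(Pt)^2\big).$$
So the last integral equals $\kappa(p_k)$. Summing over $k$ gives (18). A bounded source is not Gaussian, so Theorem 5 gives positivity. □

### 3.2 Jacobi-type and Approximate Newton-like ICA Methods

Both methods of [18] carry over to $F_B$. The Jacobi-type method sweeps through the pairs $k<l$ and takes a one-dimensional Newton step along each plane rotation. The approximate Newton-like method uses the diagonal form (18) at the current iterate, as follows.

> **Approximate Newton-like method with balanced weights**
>
> Step 1: Choose $X\in SO(m)$.
>
> Step 2: Balance the kernel matrix of each recovered signal. Compute $v_{kl}$ and $\kappa_k=\kappa(p_{X,k})$.
>
> Step 3: Form the skew-symmetric matrix $\Omega$ with entries $\omega_{kl}=-\dfrac{v_{kl}-v_{lk}}{h^2(\kappa_k+\kappa_l)}$.
>
> Step 4: Replace $X$ by $XQ$, where $I+\Omega=QR$ is the QR decomposition in which $R$ has positive diagonal. Return to Step 2 unless $\Omega$ is small.

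The weights in Step 2 can be computed by the symmetric Sinkhorn iteration [9], at $O(n^2)$ operations per pass. The following result is for exact weights.

**Corollary 2** *Let $h>0$.*

*(a) For every whitened sample and every $X\in SO(m)$, the direction in Step 3 is well defined. It is a descent direction unless $X$ is a critical point.*

*(b) For every ideal standardised sample, both methods converge locally quadratically to each correct demixing matrix $X^*$.*

*Proof.* (a) An empirical law is not Gaussian, so every $\kappa_k$ is positive by Theorem 5. By (17), the derivative along $X\Omega$ is
$$-\frac2{h^4}\sum_{k<l}\frac{(v_{kl}-v_{lk})^2}{\kappa_k+\kappa_l}.$$

(b) We argue as in [18]. Write $X=X^*e^\Theta$. By (17) and (18), Step 3 gives $\Omega=-\Theta+O(\|\Theta\|^2)$. Also $Q=I+\Omega+O(\|\Omega\|^2)$. So the next iterate is $X^*+O(\|\Theta\|^2)$.

Each Jacobi step is smooth near $X^*$, because the second derivative along its rotation is positive. By (18), its linearisation sets one coordinate of $\Theta$ to zero and preserves the others. A full sweep is therefore a smooth map that fixes $X^*$ and has zero derivative there. □

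## 4. NUMERICAL EXAMPLE

We use the Gaussian kernel with $h=1$, the setting of the experiments in [18]. For $F_C$, the expansion (18) holds with $\kappa(p_k)$ replaced by $-\hat u_{kk}/2$, where $\hat u_{kk}$ is given by formula (10) of [18]. For the two sources below, $\hat u_{kk}$ is a short finite sum and the balanced weights have a closed form.

| Source | Equal weights, $-\hat u_{kk}/2$ | Balanced weights, $\kappa$ |
|---|---|---|
| Uniform on $\{-1,1\}$ | $0.313$ | $0.342$ |
| Standardised Binomial$(3,1/2)$ | $-0.0073$ | $0.0128$ |

For two binary sources, the correct demixing matrix is a strict local minimum of $F_C$. For two binomial sources, which form an ideal sample of 64 points, it is a strict local maximum. With balanced weights it is a nondegenerate global minimum in both cases.

Our results concern global minimisers and local convergence. They do not exclude further local minima of $F_B$, and we have proved the $\sqrt n$ rate only for bounded sources.

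## REFERENCES

[1] U. Augustin. *Noisy Channels*. Habilitation thesis, Universität Erlangen-Nürnberg, 1978.

[2] F. R. Bach and M. I. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

[3] R. Boscolo, H. Pan, and V. P. Roychowdhury. Independent component analysis based on nonparametric density estimation. *IEEE Transactions on Neural Networks*, 15(1):55–65, 2004.

[4] A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53(10):3625–3632, 2005.

[5] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3(1):146–158, 1975.

[7] S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM Journal on Mathematical Analysis*, 54(6):5922–5948, 2022.

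[8] J. Eriksson and V. Koivunen. Characteristic-function-based independent component analysis. *Signal Processing*, 83(10):2195–2208, 2003.

[9] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. In *Proceedings of AISTATS*, 2019.

[10] A. Jha, M. Besserve, and S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081, 2026.

[11] H. Lavenant, J. Luckhardt, G. Mordant, B. Schmitzer, and L. Tamanini. The Riemannian geometry of Sinkhorn divergences. arXiv:2405.04987, 2024.

[12] G. Mordant. The entropic optimal (self-)transport problem: Limit distributions for decreasing regularization with application to score function estimation. arXiv:2412.12007, 2024.

[13] B. Nakiboğlu. The Augustin capacity and center. *Problems of Information Transmission*, 55(4):299–342, 2019.

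[14] M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.

[15] D.-T. Pham, F. Vrins, and M. Verleysen. On the risk of using Rényi's entropy for blind source separation. *IEEE Transactions on Signal Processing*, 56(10):4611–4620, 2008.

[16] L. Rüschendorf and W. Thomsen. Note on the Schrödinger equation and I-projections. *Statistics & Probability Letters*, 17(5):369–375, 1993.

[17] R. J. Samworth and M. Yuan. Independent component analysis via nonparametric maximum likelihood estimation. *Annals of Statistics*, 40(6):2973–3002, 2012.

[18] H. Shen, M. Kleinsteuber, and K. Hüper. Efficient geometric methods for kernel density estimation based independent component analysis. In *Proceedings of EUSIPCO*, 2007.
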